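# Hidden Convex Minimization without the Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimization problem over a box is hidden convex if it becomes convex when each variable is replaced by a monotone function of itself. We study how to solve such a problem when these functions are unknown. Suppose that the objective and the constraints have Lipschitz gradients, and that either the transformation is Lipschitz or the data satisfy a nondegeneracy condition that does not involve the transformation. We give a randomized algorithm that finds an $\varepsilon$-feasible, $\varepsilon$-optimal point with a number of evaluations and real arithmetic operations that is quasi-polynomial in the size of the problem and in $\log(1/\varepsilon)$. The constants in the assumptions enter only through their logarithms, and the transformation need not be differentiable. For rational polynomial data and a Lipschitz transformation, the bound depends on the input size and $\varepsilon$ alone. For quadratic data and any monotone continuous transformation, the Shor relaxation is exact after an explicit tightening of the box, which gives a polynomial-time algorithm.

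**Key words:** Ellipsoid method, Global optimization, Hidden convex optimization, Oracle complexity, Semidefinite relaxation

## 1. Introduction

The subject of this paper is the problem

$$
\begin{aligned}
\min\ & g_0(x)\\
\text{s.t. } & g_k(x)\le 0,\quad k=1,\dots,m,\\
& x\in X=[0,1]^n .
\end{aligned}\tag{1}
$$

We assume that (1) is feasible and write $g^*$ for its optimal value. A point $x\in X$ is an *$\varepsilon$-solution* if $g_0(x)\le g^*+\varepsilon$ and $g_k(x)\le\varepsilon$ for $k\ge1$.

Li, Wu, Lee, Yang and Zhang [12] call (1) hidden convex if a separable substitution $x_i=t_i(y_i)$ makes all its functions convex. They gave sufficient conditions that do not refer to the substitution, and these were developed in [15]. See [16] for a survey. Since local minima are then global, the problem can be attacked in its original variables. As they observed in their closing section, however, this gives up the fast algorithms of convex programming. How much is really lost when the substitution is not known?

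The known guarantees for unknown transformations concern local methods. Fatkhullin, He and Hu [8] analyzed gradient methods for general invertible transformations $t$ that are Lipschitz. Fatkhullin, He, Lan and Wolf [9] treated functional constraints and obtained $\tilde O(1/\varepsilon)$ evaluations for smooth problems, given the optimal value or strong duality. These bounds do not need separability. They are polynomial in $1/\varepsilon$ and in the Lipschitz constants, and hence exponential in the number of digits. Dependence on $\log(1/\varepsilon)$ is known under hidden strong convexity, at a cost polynomial in a condition number [8]. It is also known under the Minty condition [1], which a hidden convex problem need not satisfy.

Our goal is to show that, for the class of [12], ignorance of the transformation has at most a quasi-polynomial cost. Let the data have Lipschitz gradients, and let $B$ be the logarithm of the product of $1/\varepsilon$, the dimensions and the constants of the problem. Theorem 4.2 finds an $\varepsilon$-solution with

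$$(nB)^{O(\log B)}$$

evaluations and real arithmetic operations, up to a factor polynomial in the number of constraints and of reference points. It needs one of two assumptions.

- The transformation is Lipschitz, as in [8, 9].
- We are given finitely many reference points such that, at every value of every variable, some $g_k$ has a nonnegligible slope along a coordinate line through one of them.

In the second case the $t_i$ may be arbitrary monotone homeomorphisms, and they do not appear in the bound. For rational polynomial data and a Lipschitz transformation, no constant has to be supplied (Corollary 4.3). For quadratic data we obtain an exact semidefinite relaxation with no regularity assumption (Theorem 5.1). Thus every quadratic problem that is hidden convex in the sense of [12] also has an exact convex relaxation, as do the problems of Ben-Tal and Teboulle [4]. Other exactness conditions are given in [3, 5, 14].

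The starting point is that the restriction of $g_k$ to a coordinate line is a convex function of the hidden variable. It can therefore be used to measure that variable. One increasing and one decreasing restriction together bound the error of the measurement. This reads the two-sided inequalities (39)–(40) of [12] in reverse: there the data certify a transformation, and here they locate it.

Several tools are borrowed. The inequality of Lemma 2.3 is that of invexity [7]. Minimization over a small neighborhood is used as an oracle in [6], and finite differences at a random point produce cuts in [11]. Theorem 3.2 adapts the "ellipsoid against hope" of [13], which was applied to variational inequalities in [1, 17].

Section 2 develops the measurement of hidden variables. Section 3 solves the problem on boxes where accurate measurement is possible. Section 4 shows how to find such boxes and proves the general results. Section 5 treats quadratic problems, and Section 6 lists what remains open.

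## 2. Rulers for an Unknown Transformation

DEFINITION. Problem (1) is *hidden convex* if there are increasing homeomorphisms $t_i$ of $[0,1]$ such that every $g_k\circ t$ is convex, where $t(y)=(t_1(y_1),\dots,t_n(y_n))$. We put $\varphi_i=t_i^{-1}$ and call $y_i=\varphi_i(x_i)$ the *hidden coordinate*.

Other boxes and decreasing maps reduce to this case by affine changes of the coordinates. We write $|\cdot|$ for the Euclidean norm. A function is *$L$-regular* if its gradient is $L$-Lipschitz and has norm at most $L$. Always $L\ge2$. In Sections 2 and 3, $f$ is an $L$-regular function on $X$ with $f\circ t$ convex. An *$\eta$-minimizer* on a box is a point of the box whose value exceeds the minimum by at most $\eta$.

DEFINITION. A *ruler* for the variable $x_i$ is a function $\chi\in C^1[0,1]$ such that $\hat\chi=\chi\circ t_i$ is convex.

A *section* of a function is its restriction to a line parallel to a coordinate axis. Sections of $f$ and of the $g_k$ are rulers, and so are nonnegative combinations of rulers. If $\chi'(a)>0$, convexity of $\hat\chi$ shows that $\chi$ is strictly increasing on $[a,1]$. If $\chi'(a)<0$, it is strictly decreasing on $[0,a]$. We drop the index $i$ when only one variable is involved.

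DEFINITION. Let the ruler $\chi$ be strictly monotone on $J=[a,b]$. Then $\log|\hat\chi'|$ is monotone on $(\varphi(a),\varphi(b))$, and its variation is a measure, the *bend measure*. Its total mass is the *bend* $\kappa(\chi,J)$.

LEMMA 2.1. (i) If $\kappa(\chi,J)\le\rho$, then the normalized coordinates

$$
u(x)=\frac{\chi(x)-\chi(a)}{\chi(b)-\chi(a)},\qquad w(x)=\frac{\varphi(x)-\varphi(a)}{\varphi(b)-\varphi(a)}
$$

satisfy $|u-w|\le\rho$ on $J$.

(ii) If the rulers $\omega,\chi$ satisfy $\omega'>0>\chi'$ on $J$, then $r=\omega'/|\chi'|$ is nondecreasing on $J$, and

$$
\kappa(\omega,J)+\kappa(\chi,J)=\log r(b)-\log r(a).\tag{2}
$$

*Proof.* (i) The slopes of $u$ as a function of $w$ have mean 1 and lie within a factor $e^\rho$ of each other. Hence $u\ge e^{-\rho}w\ge w-\rho$, and likewise $w\ge u-\rho$.

(ii) Let $x\in(a,b)$ and let $x'\downarrow x$ in the ratio $(\omega(x')-\omega(x))/(\chi(x)-\chi(x'))$. This gives $r(x)=\hat\omega'_+(y)/|\hat\chi'_+(y)|$, where $y=\varphi(x)$ and the subscript denotes a right derivative. The numerator is nondecreasing and the denominator is nonincreasing. Take logarithms and use the continuity of $r$ at $a$ and $b$. □

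The right side of (2) can be computed without knowing $t$.

LEMMA 2.2. Let $\chi,\omega$ be $L$-regular rulers with $\chi'\le-1/L$ on $[0,c]$ and $\omega'(a)\ge\sigma$, where $a<c$ and $0<\sigma\le1$. Put $s=\sigma/L^2$ and $K=\log(L^3/\sigma)$. Then:

(i) $\omega'\ge s$ on $[a,c]$;

(ii) for $0<\rho\le1$, we can divide $[a,c]$ into at most $2K/\rho+1$ intervals on which $\chi$ has bend at most $\rho$, using $O(\log(L/(s\rho)))$ evaluations per interval;

(iii) $t$ is $(2L/s)$-Lipschitz on $\varphi([a,c])$.

The same holds with left and right interchanged.

*Proof.* As long as $\omega'$ stays positive to the right of $a$, Lemma 2.1 gives $\omega'\ge r(a)|\chi'|\ge s$. By continuity this persists up to $c$, which proves (i).

On $[a,c]$ we have $\sigma/L\le r\le L^2$, and $\log r$ is $(2L/s)$-Lipschitz. By bisection we choose consecutive points between which $\log r$ grows by at most $\rho$ and, except for the last pair, by at least $\rho/2$. Then (2) gives (ii).

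For (iii), let $a\le x<x'\le c$ have hidden coordinates $y<y'$. Both rulers vary by at most $L$ on $[0,1]$, so convexity gives

$$
s(x'-x)\le\omega(x')-\omega(x)\le L\,\frac{y'-y}{1-y},\qquad
s(x'-x)\le\chi(x)-\chi(x')\le L\,\frac{y'-y}{y'} .
$$

Clear the denominators, add, and use $1-y+y'\ge1$. □

Fix a target $x^*\in X$. For $a\in[0,1]$ and $0<\lambda<1$, put

$$
v_i^\lambda(a)=\frac{a-t_i\big((1-\lambda)\varphi_i(a)+\lambda\varphi_i(x_i^*)\big)}{\lambda}.
$$

This number has the sign of $a-x_i^*$. It is at most $\Lambda$ in absolute value if $t_i$ is $\Lambda$-Lipschitz between $\varphi_i(a)$ and $\varphi_i(x_i^*)$.

LEMMA 2.3. (i) If $v_i^\lambda(x_i)\to v_i\in\mathbb R$ for all $i$ along a sequence $\lambda\downarrow0$, then

$$
f(x)-f(x^*)\le\sum_i\partial_if(x)\,v_i .\tag{3}
$$

(ii) If an $L$-regular ruler for $x_i$ has $\chi'(a)\le-s<0$, then $\limsup_{\lambda\downarrow0}v_i^\lambda(a)\le L/s$. If it has $\chi'(a)\ge s>0$, then $\liminf_{\lambda\downarrow0}v_i^\lambda(a)\ge-L/s$.

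*Proof.* Convexity of $f\circ t$ gives $f(x-\lambda v^\lambda)\le f(x)-\lambda(f(x)-f(x^*))$, where $v^\lambda=(v_i^\lambda(x_i))_i$. Divide by $\lambda$ to obtain (i). Similarly $\chi(a-\lambda v_i^\lambda(a))-\chi(a)\le\lambda L$. Since $\lambda v_i^\lambda(a)\to0$, the mean value theorem gives (ii). □

We also use one projected gradient step, which we call *polishing*.

LEMMA 2.4. Let $z$ be an $\eta$-minimizer on a box $Q$. Let $x$ be the projection of $z-\nabla f(z)/L$ onto $Q$, and put $\pi=\nabla f(z)+L(x-z)$. Then $|\nabla f(x)-\pi|\le\sqrt{8L\eta}$. Moreover, $\pi_i>0$ only if $x_i$ is the left endpoint of its side of $Q$, and $\pi_i<0$ only if it is the right endpoint.

*Proof.* The sign conditions characterize the projection. The descent inequality gives $\frac L2|x-z|^2\le f(z)-f(x)\le\eta$, and $|\nabla f(x)-\pi|\le2L|x-z|$. □

## 3. Minimization on Boxes of Small Bend

We count evaluations of functions and gradients, operations on real numbers (including $\exp$ and $\log$), and draws of uniform random numbers.

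Each minimization procedure below returns a point of the box it is given. It is stopped after a prescribed number of steps, whether or not its hypotheses hold. Repeating it and keeping the best point makes its failure probability exponentially small. When a later procedure calls it polynomially many times, we may therefore assume that every call whose hypotheses hold succeeds. This costs a logarithmic factor and an arbitrarily small constant probability of failure.

We use the standard shallow cut [10, Chapter 3]. For an ellipsoid $\{w^0+A\xi:|\xi|\le1\}\subset\mathbb R^k$ and $q\ne0$, the part with $\langle q,\xi\rangle\le|q|/(4k)$ lies in an ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/k)}$. That ellipsoid can be computed with $\operatorname{poly}(k)$ operations.

THEOREM 3.1. There is an absolute constant $c_0$ with the following property. Let $b\ge2$, let $1\le n,L,\Lambda,1/\eta\le2^b$, and put $\rho_0=(nb)^{-c_0}$. Let $Q=\prod J_i\subseteq X$, and let $t_i$ be $\Lambda$-Lipschitz on $\varphi_i(J_i)$. For each $J_i$ that is not a point, suppose that we are given a ruler $\chi_i$ with

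$$1/L\le|\chi_i'|\le L\ \text{ on }J_i,\qquad\kappa(\chi_i,J_i)\le\rho_0 .$$

Then an $\eta$-minimizer of $f$ on $Q$ can be found, with probability at least $1/2$, in $(nb)^{O(\log b)}$ operations.

*Proof.* The procedure is recursive. We minimize over small boxes in order to blur $f$ to a scale at which the errors of the rulers do not matter. The small boxes are placed at random, so their bend is much smaller than that of $Q$.

Every numerical requirement below has the form $\rho_0\le1/\operatorname{poly}(n,b,\log(1/\rho_0))$. All of them hold when $c_0$ is large enough.

*Step 1: the levels.* Put $\Gamma=nL\Lambda$, $\eta_0=\eta$, $d_0=1$, and

$$
\rho_{j+1}=\rho_j^{5/4},\qquad\eta_{j+1}=\eta_j\rho_j^{1/3},\qquad d_{j+1}=3\rho_j^{1/2}d_j .
$$

A subbox of $Q$ is *admissible at level $j$* if its sides have bend at most $\rho_j$ and hidden length at most $d_j$. The task at level $j$ is to find an $\eta_j$-minimizer on an admissible box.

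Let $j_*\ge1$ be the least integer with $\rho_{j_*-1}^{1/7}\le2^{-4b}$. Then $j_*=O(\log b)$, and $\log(1/\rho_j)$ and $\log(1/\eta_j)$ are $O(b+\log(1/\rho_0))$ for $j\le j_*$. Since $3\rho_j^{1/6}\le\rho_j^{1/7}\le1$, we have $d_{j_*}/\eta_{j_*}\le2^{-3b}\le1/\Gamma$. So any point solves the task at level $j_*$.

Now fix $j<j_*$ and write

$$\rho=\rho_j,\quad\eta=\eta_j,\quad\eta'=\eta_{j+1},\quad\delta=\rho^{1/2},\quad h=\rho^{1/4},\quad\gamma=\frac1{900n^2}.$$

The procedure works in *stages*, each with a current box, and it returns the best point it has seen.

*Step 2: the blurred function.* Suppose that the current box has $k$ sides that are not points. Let $G$ be $f$ expressed in their normalized hidden coordinates $w\in[0,1]^k$, and let $w^*$ minimize $G$. Define

$$
H(w)=\min\{G(w'):w'\in[0,1]^k,\ |w'-w|_\infty\le\delta\},\qquad w\in[-\delta,1+\delta]^k .
$$

The function $H$ is convex and $\Gamma$-Lipschitz in the maximum norm. It equals $\min G$ on the cube

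$$C=w^*+[-\delta/2,\delta/2]^k\ \subseteq\ D=[-\delta/2,1+\delta/2]^k .$$

Let $T$ be an interval that meets $[0,1]$. We can compute an *enclosure* of $T$ in side $i$: a subinterval whose $w_i$-image contains $T\cap[0,1]$ and lies within distance $3\rho$ of $T$. To do so, find by bisection points whose ruler coordinate $u$ lies outside $T$ at a distance between $\rho$ and $2\rho$. Use the endpoint of the side if $T$ comes within $2\rho$ of it or passes it. Lemma 2.1(i) gives the required inclusions, and $O(\log(L/\rho))$ evaluations suffice.

To *probe* a point $w\in D$, enclose each $[w_i-\delta,w_i+\delta]$ and call level $j+1$ on the resulting box. Let $\tilde H(w)$ be the value of $f$ at the returned point. If the call succeeds, then

$$
\min_{|e|_\infty\le3\rho}H(w+e)\ \le\ \tilde H(w)\ \le\ H(w)+\eta' .\tag{4}
$$

*Step 3: one stage.* Start with a ball of radius $2\sqrt k$ containing $D$. Given the current ellipsoid $\mathcal E=\{w^0+A\xi:|\xi|\le1\}$, where $A$ has rows $A_i$, apply the first of the following rules that fits.

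(a) If some point $w^0+A\xi$ with $|\xi|\le1/(4n)$ lies outside $D$, make a shallow cut with a violated inequality of $D$.

(b) If $|A_i|\le1/8$ for some $i$, replace side $i$ by an enclosure of $[w_i^0-\frac18,w_i^0+\frac18]$. This at least halves its hidden length. If that side has now been shortened $\lceil\log_2(2\Gamma/\eta)\rceil$ times, replace it by one of its points. Begin a new stage.

(c) Draw $\xi$ uniformly from $[-1/(16n^2),1/(16n^2)]^k$. Probe $w^0+A\xi$ and $w^0+A(\xi+he_l)$ for $l=1,\dots,k$. Let $\tilde q_l$ be the difference between the $l$-th probe and the probe at $w^0+A\xi$, divided by $h$. Make the shallow cut $\langle\tilde q,\xi'\rangle\le|\tilde q|/(4n)$, or stop if $\tilde q=0$.

As long as $C\subseteq\mathcal E$, comparison of volumes limits a stage to $O(n^2\log(n/\delta))$ cuts. We stop if this number is exceeded. If every side has become a point, we evaluate $f$ there and stop.

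*Step 4: the cuts are valid.* Assume $C\subseteq\mathcal E$. Rule (a) preserves this inclusion. Under rule (b) the enclosure contains $w_i^*$. Replacing sides by points raises the minimum by at most $\eta/2$ in total.

Consider rule (c), and put $\psi(\xi)=H(w^0+A\xi)$. Since (a) does not apply, $|A_i|\le4n$, so $\psi$ is $4n\Gamma$-Lipschitz. The points probed have $|\xi|,|\xi+he_l|\le1/(8n)$. Let $q$ be a subgradient of $\psi$ at $\xi$.

Along a line in direction $e_l$, the slope $p$ of $\psi$ is monotone. Hence $\operatorname{arsinh}(p/\eta)$ has total variation $V=O(\log(n\Gamma/\eta))$. Conditionally on the other coordinates of $\xi$, a given point of the line lies in $[\xi,\xi+he_l]$ with probability at most $8n^2h$. By Markov's inequality, except with probability $8n^3hV/\gamma$, the variation on each of these $k$ closed segments is at most $\gamma$.

In that event, the inequality $\sinh(x+\gamma)-\sinh x\le2\gamma(1+|\sinh x|)$ gives

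$$
\psi(\xi+he_l)\le\psi(\xi)+hq_l+2\gamma h(|q|+\eta).\tag{5}
$$

The inclusion $C\subseteq\mathcal E$ implies $|A^{-1}e|\le2|e|_\infty/\delta$ for all $e$. Combine this with (4), (5) and the subgradient inequality. For $\zeta\in\{0,he_1,\dots,he_k\}$ we obtain

$$
-6h^2|q|\ \le\ \tilde H(w^0+A(\xi+\zeta))-\psi(\xi)-\langle q,\zeta\rangle\ \le\ 2\gamma h(|q|+\eta)+\eta' .
$$

Since $6h\le\gamma$ and $\eta'/h=\eta\rho^{1/12}\le\gamma\eta$, it follows that

$$
|\tilde q-q|\le3\gamma\sqrt n\,(|q|+\eta).\tag{6}
$$

If $\tilde H(w^0+A\xi)\le\min G+\eta/2$, the task is already solved. Otherwise $\psi(\xi)>\min G+\eta/4$. Every $\xi'$ with $w^0+A\xi'\in C$ then satisfies $\langle q,\xi'-\xi\rangle<-\eta/4$ and $|\xi'-\xi|\le2$. Thus $|q|\ge\eta/8$, and (6) gives $|\tilde q-q|\le|q|/(30n)\le|\tilde q|/(29n)$. In particular $\tilde q\neq0$, and

$$
\langle\tilde q,\xi'\rangle\le\langle\tilde q,\xi\rangle+2|\tilde q-q|\le\Big(\frac1{8n}+\frac2{29n}\Big)|\tilde q|<\frac{|\tilde q|}{4n}.
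$$

So the cut preserves $C$. If all calls succeed and (5) always holds, the procedure therefore either meets a solution or reduces the box to a point, which is then a solution.

*Step 5: the small boxes are admissible.* Their hidden lengths are at most $(2\delta+6\rho)d_j\le d_{j+1}$. Since (b) does not apply, each row of $A$ has an entry of absolute value at least $1/(8\sqrt n)$. Hence the coordinate $w_i$ of a probed point has a density bounded by $64n^3$.

The enclosure lies in $[w_i-2\delta,w_i+2\delta]$, and the bend measure of the current side has mass at most $\rho$. So the expected bend of the enclosure is at most $256n^3\delta\rho$. It exceeds $\rho_{j+1}$ with probability at most $256n^3\rho^{1/4}$.

*Step 6: cost and probability.* There is an $M=\operatorname{poly}(n,b,\log(1/\rho_0))$, with $M\ge4$, that bounds the number of recursive calls and of other operations at each level. We may choose it so that the failure probabilities $p_j$ on admissible boxes satisfy

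$$p_j\le M\rho_j^{1/4}+Mp_{j+1},\qquad p_{j_*}=0 .$$

Take $c_0$ so large that $\rho_0\le M^{-32}$. Since $(5/4)^j\ge1+j/4$, we have $\rho_j^{1/4}\le M^{-8-2j}$. Therefore $p_0\le\sum_{j\ge0}M^{-7-j}<1/2$. The total cost is $M^{O(j_*)}=(nb)^{O(\log b)}$. □

Next we pass to a box made of many cells. The ratios between the hidden lengths of the cells are unknown, and there may be exponentially many products of cells.

THEOREM 3.2. Let $E=\prod E_i\subseteq X$, and let $t_i$ be $\Lambda$-Lipschitz on $\varphi_i(E_i)$, with $\Lambda\ge1$. Divide each $E_i$ into cells by nodes $a_{i0}<\dots<a_{ik_i}$ that include its endpoints, and let $N$ be the total number of nodes. For $0<\eta\le1$, an $\eta$-minimizer on $E$ can be found with $\operatorname{poly}(N,\log(L\Lambda/\eta))$ operations and calls to a procedure that finds $\eta^2/(32nL\Lambda^2)$-minimizers on products of cells.

*Proof.* Ignore the sides that are points. Let the target $x^*$ minimize $f$ on $E$. Choose a sequence $\lambda\downarrow0$ along which $v_i^\lambda(a_{ij})\to v_{ij}^*$ at all nodes. Then $|v^*_{ij}|\le\Lambda$ and $v^*_{i0}\le0\le v^*_{ik_i}$. With $\theta=\eta/(4nL)$, the set

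$$
W=\{v\in\mathbb R^N:|v-v^*|_\infty\le\theta,\ \ v_{i0}\le0\le v_{ik_i}\text{ for all }i\}
$$

has volume at least $\theta^N$. We apply the ellipsoid method to it, starting from a ball containing $[-2\Lambda,2\Lambda]^N$.

If the center $v$ violates a sign condition in the definition of $W$, we cut with that condition. Otherwise there are indices $j(i)$ with $v_{i,j(i)}\le0\le v_{i,j(i)+1}$. Call the procedure on $\prod_i[a_{i,j(i)},a_{i,j(i)+1}]$ and polish its output to obtain $x$ and $\pi$. Define

$$
\ell(v')=\sum_{\pi_i>0}\pi_iv'_{i,j(i)}+\sum_{\pi_i<0}\pi_iv'_{i,j(i)+1}.
$$

By construction $\ell(v)\le0$.

Suppose that $f(x)>f(x^*)+\eta$. Pass to a subsequence along which $v_i^\lambda(x_i)\to\bar v_i$ for all $i$. Whenever $\pi_i\ne0$, the coordinate $x_i$ is the node used in $\ell$. Lemmas 2.3 and 2.4 give

$$
\eta<\langle\nabla f(x),\bar v\rangle\le\langle\pi,\bar v\rangle+\eta/2=\ell(v^*)+\eta/2 .
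$$

Since $|\pi|\le2L$, it follows that $\ell>0$ on $W$. The central cut $\ell(v')\ge\ell(v)$ therefore preserves $W$. This can happen at most $O(N^2\log(N\Lambda/\theta))$ times, so one of the points $x$ is an $\eta$-minimizer. □

## 4. The General Hidden Convex Problem

To combine Theorems 3.1 and 3.2, we need cells of small bend. Lemma 2.2 supplies them only where rulers of both signs are known. We now let the algorithm discover the missing rulers.

THEOREM 4.1. Let $f$ be $L$-regular with $f\circ t$ convex, and let $0<\varepsilon\le1/2$. Suppose that for each $i$ we are given a point $c_i\in[0,1]$ and $L$-regular rulers $\chi_i^\pm$ such that

$$
(\chi_i^-)'\le-1/L\ \text{ on }[0,c_i]\ \text{ if }c_i>0,\qquad(\chi_i^+)'\ge1/L\ \text{ on }[c_i,1]\ \text{ if }c_i<1 .\tag{7}
$$

Then an $\varepsilon$-minimizer of $f$ on $X$ can be found, with probability at least $1/2$, in $(nB)^{O(\log B)}$ operations, where $B=\log_2(nL/\varepsilon)$.

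*Proof.* Put

$$
\sigma=\frac{\varepsilon}{2nL^2},\qquad\tau=\frac\sigma L,\qquad s=\frac\sigma{L^2},\qquad\Lambda=\frac{2L}s,\qquad\eta=\frac{\sigma^2s^2}2 .
$$

Choose $b=O(B)$ so that Theorem 3.1 applies with the accuracy required by Theorem 3.2, and let $\rho=(nb)^{-c_0}$.

*The algorithm.* We maintain numbers $\alpha_i\le c_i\le\beta_i$, initially equal to $c_i$. If $\alpha_i<c_i$, we know a section of $f$ with derivative at least $\sigma$ at $\alpha_i$. If $\beta_i>c_i$, we know one with derivative at most $-\sigma$ at $\beta_i$.

The algorithm runs in *phases*, each consisting of *rounds*. Let $\alpha_i^0,\beta_i^0$ be the values at the start of the current phase. A round uses the box $E=\prod[l_i,u_i]$ with

$$
l_i=\max\{0,\ \alpha_i-(\alpha_i^0-\alpha_i)\},\qquad u_i=\min\{1,\ \beta_i+(\beta_i-\beta_i^0)\}.
$$

Divide $[\alpha_i,c_i]$ and $[c_i,\beta_i]$ into cells of bend at most $\rho$ by Lemma 2.2. Add the *trial cells* $[l_i,\alpha_i]$ and $[\beta_i,u_i]$ if they are not points. Use $\chi_i^-$ to the left of $c_i$ and $\chi_i^+$ to the right.

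Run the procedures of Theorems 3.2 and 3.1 on $E$ with accuracy $\eta$, and polish the output to obtain $x$. Then look for an index $i$ of one of two kinds.

- If $x_i=l_i>0$ and $\partial_if(x)\ge2\sigma$, set $\alpha_i=\max\{0,l_i-\tau\}$. The section through $x$ has derivative at least $\sigma$ there.
- If $x_i=u_i<1$ and $\partial_if(x)\le-2\sigma$, set $\beta_i=\min\{1,u_i+\tau\}$, with the symmetric conclusion.

If there is no such index, record $x$ and end the phase.

An update on the left either makes $\alpha_i=0$ or replaces the distance $d=\alpha_i^0-\alpha_i$ by $2d+\tau$. The right side behaves in the same way. So a phase has $O(n\log(1/\tau))$ rounds.

*Some phase ends with reliable trial cells.* For the analysis only, define

$$
a_i^*=\min\big(\{c_i\}\cup\{x_i:x\in X,\ \partial_if(x)\ge\sigma\}\big),\qquad
b_i^*=\max\big(\{c_i\}\cup\{x_i:x\in X,\ \partial_if(x)\le-\sigma\}\big).
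$$

Always $a_i^*\le\alpha_i\le\beta_i\le b_i^*$. By Lemma 2.2, $t_i$ is $\Lambda$-Lipschitz on $\varphi_i([a_i^*,b_i^*])$. The same lemma gives a fixed set $P_i$ of $O(B/\rho)$ points, including $a_i^*,c_i,b_i^*$, that divides $[a_i^*,b_i^*]$ into intervals of bend at most $\rho$.

Call a phase *bad* if, in its last round, some $p\in P_i$ satisfies $l_i<p\le\alpha_i$ or $\beta_i\le p<u_i$. In the first case $0\le\alpha_i-p<\alpha_i^0-\alpha_i$. Also $\alpha_i>0$, so the phase has moved $\alpha_i$ by at least $\tau$. Hence

$$
\alpha_i^0-p\ge\tau,\qquad0\le\alpha_i-p<\tfrac12(\alpha_i^0-p).
$$

Since $\alpha_i$ never increases, a given $p$ can cause this at most $1+\log_2(1/\tau)$ times. The second case is symmetric. There are therefore $O(nB^2/\rho)$ bad phases, whatever the subroutines return. We run one more phase than this bound and return the best recorded point.

*A phase that is not bad records a solution.* In its last round, $E\subseteq\prod[a_i^*,b_i^*]$ and all cells have bend at most $\rho$. Theorems 3.1 and 3.2 apply, so $x$ satisfies Lemma 2.4 with error $e=\sqrt{8L\eta}$.

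Now take the target $x^*$ to be a minimizer on $X$. By (7) and Lemma 2.2(i), there is a ruler with derivative at most $-s$ at $x_i$ unless $x_i=0$. There is also one with derivative at least $s$ unless $x_i=1$. At these endpoints the sign of $v_i^\lambda$ is known. Lemma 2.3 thus gives (3) for some $v$ with $|v_i|\le L/s$. We bound each term of (3).

If $|\partial_if(x)|\le e$, the term is at most $eL/s\le2\sigma L^2$. If $\partial_if(x)>e$, then $\pi_i>0$, so $x_i=l_i\le c_i$. Either $x_i=0$ and $v_i\le0$, or $\partial_if(x)<2\sigma$ because the phase ended. In the latter case Lemma 2.3(ii), applied to $\chi_i^-$, gives $v_i\le L^2$. The case $\partial_if(x)<-e$ is symmetric.

Every term is at most $2\sigma L^2$, and so $f(x)-f(x^*)\le\varepsilon$. In all, the procedure of Theorem 3.1 is called $\operatorname{poly}(n,B)$ times. □

We can now state the main result. Write $(a,z_{-i})$ for the point $z$ with its $i$-th coordinate replaced by $a$.

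THEOREM 4.2. Let (1) be feasible and hidden convex. Let every $g_k$ be $L$-regular with $|g_k|\le L$, and let $0<\varepsilon\le1/2$. Assume one of the following.

(A) Every $t_i$ is $L$-Lipschitz. In this case put $R=1$.

(B) Points $z^1,\dots,z^R\in X$ are given such that, for every $i$ and every $a\in[0,1]$,

$$\max_{k,r}\,|\partial_ig_k(a,z^r_{-i})|\ge1/L .$$

Then, without access to $t$, an $\varepsilon$-solution can be found with probability at least $0.9$ in

$$
\operatorname{poly}(m+1,R)\cdot(nB)^{O(\log B)}\ \text{ operations},\qquad B=\log_2\frac{n(m+1)RL}{\varepsilon}.
$$

*Proof.* *Removing the constraints.* For $\nu\in[-L,L]$ and $\mu=\varepsilon/(4\log(m+2))$, put

$$
f_\nu=\mu\log\Big(e^{(g_0-\nu)/\mu}+\sum_{k=1}^me^{g_k/\mu}\Big).
$$

This function is $(L+L^2/\mu)$-regular, and $f_\nu\circ t$ is convex. It exceeds $\max\{g_0-\nu,g_1,\dots,g_m\}$ by an amount between $0$ and $\varepsilon/4$.

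Compute an $\varepsilon/4$-minimizer $x$ of $f_\nu$, and accept $\nu$ if $f_\nu(x)\le\varepsilon/2$. Every $\nu\ge g^*$ is accepted. Bisection therefore finds an accepted $\nu\le g^*+\varepsilon/2$, and the corresponding point is an $\varepsilon$-solution. It remains to minimize one function $f=f_\nu$. Below we enlarge $L$ to $2^{O(B)}$ when needed and rename the accuracy $\varepsilon$.

*Case (B).* Fix $i$, and let $\mathcal S$ consist of the $(m+1)R$ sections in (B). At each point, some member of $\mathcal S$ has derivative at least $1/L$ or at most $-1/L$. If the first holds at $0$, put $c=0$. Otherwise, if the second holds at $1$, put $c=1$. Otherwise bisect until points of the two kinds are within $1/(2L^2)$ of each other, and let $c$ be one of them.

If $c<1$, we now have $\omega\in\mathcal S$ with $\omega'(c)\ge1/(2L)$. For every $\chi\in\mathcal S$, the rulers $\omega$ and $\chi+4L^2\omega$ have positive derivative at $c$. They therefore have nonnegative derivative on $[c,1]$. It follows that $\chi'+8L^2\omega'\ge|\chi'|$ there. Hence

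$$\chi^+=\sum_{\chi\in\mathcal S}(\chi+8L^2\omega)$$

has derivative at least $1/L$ on $[c,1]$. The ruler $\chi^-$ is constructed symmetrically when $c>0$. Theorem 4.1 now applies.

*Case (A).* Put $\sigma=\varepsilon/(2nL)$ and $\tau=\sigma/(2L)$. For each $i$ we maintain an interval $[\beta_i,\alpha_i]$, initially $[0,1]$. If $\alpha_i<1$, we know a section of $f$ with derivative at least $\sigma$ at $\alpha_i$. If $\beta_i>0$, we know one with derivative at most $-\sigma$ at $\beta_i$. Call $i$ *closed* if $\alpha_i-\beta_i\le\tau$, and *open* otherwise.

A closed variable has rulers as in (7). Take $c_i=1$ if $\alpha_i=1$, and $c_i=\beta_i$ otherwise. If $c_i<1$, the increasing section has derivative at least $\sigma/2$ on $[c_i,c_i+\tau]\cap[0,1]$. By convexity, its slope in the hidden coordinate is at least $\sigma\tau/2$ to the right of this interval. Since $t_i$ is $L$-Lipschitz, its derivative there is at least $\sigma\tau/(2L)$. The decreasing section is treated in the same way.

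Fix the open variables at the midpoints of their intervals. Minimize over the closed variables by Theorem 4.1, with accuracy $\varepsilon^2/(32nL^3)$, and polish to obtain $x$. If an open variable has $|\partial_if(x)|\ge\sigma$, replace $\alpha_i$ or $\beta_i$ by $x_i$, according to the sign, and repeat. This halves an interval, so it happens $O(n\log(1/\tau))$ times.

When it does not happen, apply (3) with a minimizer on $X$ as target and $|v_i|\le L$. The open variables contribute at most $n\sigma L=\varepsilon/2$. For the closed variables $\pi_iv_i\le0$, so by Lemma 2.4 they contribute at most $\varepsilon/2$. Thus $x$ is an $\varepsilon$-minimizer. □

*Remark 4.1.* Condition (B) concerns the data only. For example, it holds with $R=1$ if every variable occurs in some linear $g_k$ with a coefficient of absolute value at least $1/L$. Call a value $a$ of $x_i$ *idle* if $\partial_ig_k(x)=0$ for all $k$ and all $x\in X$ with $x_i=a$. By compactness, (B) holds for some $L$ and some finite list of points whenever there is no idle value.

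COROLLARY 4.3. Let the $g_k$ be polynomials with rational coefficients and total encoding length $S$, with degrees written in unary. Suppose that (1) is feasible and hidden convex through a Lipschitz transformation, whose constant is unknown and arbitrary. For $0<\varepsilon\le1/2$, an $\varepsilon$-solution can be found with probability at least $0.8$ in $N^{O(\log N)}$ operations, where $N=S+\log_2(1/\varepsilon)$.

*Proof.* Since $t_i$ is Lipschitz, (3) shows that a critical point of a section minimizes that section. Moving $x_i$ to an idle value therefore increases no $g_k$.

Let $d\ge1$ bound the degrees. Draw $z^1,z^2$ independently, with independent coordinates uniform on a grid of $20nd^2$ equally spaced points of $[0,1]$. Put

$$h_i(a)=\sum_{k}\sum_{r=1}^2\partial_ig_k(a,z^r_{-i})^2 .$$

With probability at least $0.9$, every zero of every $h_i$ in $[0,1]$ is idle. Indeed, suppose that not all the $\partial_ig_k$ vanish identically. By the Schwartz–Zippel lemma, except with probability $1/(20nd)$, some $\partial_ig_k(\cdot,z^1_{-i})$ is a nonzero polynomial. It has at most $d$ zeros. Each of them that is not idle is a zero of $h_i$ with probability at most $1/(20nd)$ over $z^2$. The union bound gives the claim.

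We use two standard facts about a rational univariate polynomial [2]. Its zeros in $[0,1]$ can be located in polynomial time. If it has none, its absolute value on $[0,1]$ is at least $2^{-\operatorname{poly}(\text{encoding length})}$.

If $h_i$ has a zero, fix $x_i$ at an approximation of it. Choose these approximations so that no $g_k$ changes by more than $\varepsilon/4$ in total, and relax the constraints by $\varepsilon/4$. The remaining variables satisfy the inequality in (B) with $R=2$ and $L=2^{\operatorname{poly}(S)}$. The sections involved remain rulers for the reduced problem, which is all that the proof of Theorem 4.2 uses. Apply that proof with accuracy $\varepsilon/2$. □

The corollary covers the twice continuously differentiable transformations of [12], however large their derivatives are.

## 5. Exact Relaxation of the Quadratic Problem

Let $g_k(x)=x^TA_kx+b_k^Tx+c_k$ with $A_k$ symmetric. Here the rulers can be written down. Define

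$$
\begin{aligned}
\alpha_i&=\inf\big(\{1\}\cup\{x_i:x\in X,\ \partial_ig_k(x)>0\text{ for some }k\}\big),\\
\beta_i&=\sup\big(\{0\}\cup\{x_i:x\in X,\ \partial_ig_k(x)<0\text{ for some }k\}\big),
\end{aligned}
$$

and put $l_i=\alpha_i$, $u_i=\max\{\alpha_i,\beta_i\}$ and $I=\prod[l_i,u_i]$. For each $k$, the extreme values of $\partial_ig_k$ over the other variables are explicit affine functions of $x_i$. So $I$ is easy to compute from the coefficients.

The Shor relaxation of (1) on $I$ is

$$
\begin{aligned}
\min\ &\tilde g_0(x,W)\\
\text{s.t. }&\tilde g_k(x,W)\le0,\quad k=1,\dots,m,\\
&W\succeq xx^T,\qquad W_{ii}\le(l_i+u_i)x_i-l_iu_i,\quad i=1,\dots,n,
\end{aligned}\tag{8}
$$

where $\tilde g_k(x,W)=\langle A_k,W\rangle+b_k^Tx+c_k$.

THEOREM 5.1. Let the quadratic problem (1) be hidden convex, through arbitrary homeomorphisms $t_i$. For every $(x,W)$ satisfying the last line of (8), there is an $x'\in I$ with

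$$g_k(x')\le\tilde g_k(x,W),\qquad k=0,\dots,m .$$

Problems (1) and (8) have the same optimal value. For rational data, an $\varepsilon$-solution of a feasible problem can be computed deterministically in time polynomial in the encoding length and $\log(1/\varepsilon)$.

*Proof.* Every $g_k$ is nonincreasing in $x_i$ on $[0,l_i]$ and nondecreasing on $[u_i,1]$. Projection onto $I$ therefore increases no $g_k$. Hence (8) is a relaxation of (1), and equality of the values will follow from the first assertion.

If $l_i=u_i$, the last line of (8) forces $x_i=l_i$ and $W_{ij}=l_ix_j$. We eliminate such variables. We rescale the other sides of $I$, and their hidden images, to $[0,1]$. The diagonal constraints become $W_{ii}\le x_i$.

For each remaining variable, the definitions of $\alpha_i$ and $\beta_i$ provide a strictly increasing and a strictly decreasing quadratic ruler on $[0,1]$. The increasing one has derivative $p+qx_i$ with $p\ge0$. Since $2x_i/(p+qx_i)$ is nondecreasing, $x_i^2$ is a convex increasing function of this ruler. So $x_i^2$ is itself a ruler. By symmetry, so is $(1-x_i)^2$.

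Let $F$ be any nonnegative combination of the $g_k$. Take an interior point $x$ and a small vector $d$, and let

$$\bar x=t\big(\tfrac12\varphi(x+d)+\tfrac12\varphi(x-d)\big).$$

The two rulers give $\bar x_i^2\le x_i^2+d_i^2$ and $(1-\bar x_i)^2\le(1-x_i)^2+d_i^2$. Consequently

$$
-\frac{d_i^2}{2(1-x_i)}\le\bar x_i-x_i\le\frac{d_i^2}{2x_i}.
$$

Convexity of $F\circ t$ gives $F(\bar x)\le F(x)+\frac12d^T\nabla^2F\,d$. On the other hand, $F(\bar x)=F(x)+\langle\nabla F(x),\bar x-x\rangle+O(|d|^4)$. Letting $d$ tend to zero along each direction, we obtain

$$
\nabla^2F+\operatorname{diag}\Big(\frac{(\partial_iF(x))_+}{1-x_i}+\frac{(\partial_iF(x))_-}{x_i}\Big)\succeq0 ,\tag{9}
$$

where $a_\pm=\max\{\pm a,0\}$.

For $\eta>0$, let $z$ minimize $F(x)-\eta\sum_i\log(x_i(1-x_i))$ on the open box. Put $\mu_i=\eta/(z_i(1-z_i))$. Stationarity gives $\partial_iF(z)=\mu_i(1-2z_i)$. At $z$, the $i$-th diagonal term in (9) is therefore at most $\mu_i$. It follows that

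$$P(x)=F(x)-\sum_i\mu_ix_i(1-x_i)$$

is a convex quadratic with $\nabla P(z)=0$. Thus $P\ge P(z)\ge\min_IF-n\eta$ on the whole space.

Let tildes again denote linearization. If $W\succeq xx^T$ and $W_{ii}\le x_i$, then

$$\tilde F(x,W)\ge\tilde P(x,W)\ge P(x)\ge\min_IF-n\eta .$$

Letting $\eta\downarrow0$ gives

$$\tilde F(x,W)\ge\min_IF .\tag{10}$$

The set $U=\{v\in\mathbb R^{m+1}:\text{some }x'\in I\text{ has }g_k(x')\le v_k\text{ for all }k\}$ is closed. It is convex by hidden convexity. If $(\tilde g_k(x,W))_k$ were outside $U$, a strictly separating hyperplane would give a nonnegative combination $F$ that violates (10). This proves the first assertion.

Hidden convexity is inherited by subboxes. For any rational subbox and any rational $\nu$, the minimum of $\max\{g_0-\nu,g_1,\dots,g_m\}$ therefore equals the value of the corresponding tightened relaxation. After rescaling, its feasible set $\{W\succeq xx^T,\ W_{ii}\le x_i\}$ is bounded and contains a known ball. So its value can be approximated in polynomial time by the ellipsoid method [10].

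Bisection gives a $\nu\le g^*+\varepsilon/4$ for which the minimum on $X$ is at most $\varepsilon/4$. Now halve the sides of the box in turn, each time keeping the half with the smaller computed value. After polynomially many halvings, each $g_k$ varies by at most $\varepsilon/4$ on the box. Choose the precision so that the accumulated error is at most $\varepsilon/4$. Any point of the final box is then an $\varepsilon$-solution. □

EXAMPLE 5.1. The tightening cannot be omitted. The function $g_0=x_1x_2+\frac18(x_1+x_2)$ has positive partial derivatives on $[0,1]^2$, so it is hidden convex by [12, Remark 2.3]. Its minimum is $0$. The relaxation on the original box admits

$$x=\big(\tfrac14,\tfrac14\big),\qquad W_{11}=W_{22}=\tfrac14,\qquad W_{12}=-\tfrac18,$$

with value $-\frac1{16}$. The tightened box is $I=\{(0,0)\}$, and (8) gives the correct value.

## 6. Epilogue

A separable transformation is visible, to a large extent, in the one-dimensional sections of the functions that it convexifies. Under either assumption of Theorem 4.2, this is enough to reach high accuracy in quasi-polynomial time. For quadratic data it makes one semidefinite relaxation exact.

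The general algorithm is a complexity result, and its exponents are far too large for practical use. It also takes hidden convexity as a promise and does not test it.

We do not know whether the exponent $O(\log B)$ can be replaced by a constant, even for cubic data. That exponent comes only from the depth of the recursion in Theorem 3.1. A polynomial-time method for boxes of small bend would therefore make Theorem 4.2 and Corollary 4.3 polynomial as well. The case of nonsmooth data also remains open, since the search for rulers in Theorem 4.1 uses the Lipschitz continuity of the gradient.
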